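\documentclass[runningheads,a4paper]{llncs}

\usepackage{fullpage}
\usepackage{amssymb,amsmath}

\newcommand{\cF}{{\cal F}}
\newcommand{\cL}{{\cal L}}
\newcommand{\cS}{{\cal S}}
\newcommand{\SAT}{\mbox{\sc Sat}}
\newcommand{\BZ}{\mbox{\sc Bz}}
\newcommand{\Lead}{\mbox{\sc Lead}}
\newcommand{\Ex}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Inf}{Inf}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\mainmatter

\title{How much satisfaction can mediators\\ take from the opinion leaders?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\maketitle

\begin{abstract}
In an opinion leader-follower through mediators system (OLFM system) the actors form layers. An actor adopts the decision of its predecessors when they are unanimous, and the society then decides by simple majority. We ask how little satisfaction can be left to the first layer, which consists of the opinion leaders and the independent actors. We call {\em leadership} their total satisfaction in excess of the chance level, scaled so that a dictator has excess $1$.

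If every actor has at most two predecessors, the leadership is at least $1$, however many mediators there are. With at most $d\geq3$ predecessors per actor, at most $m$ mediators and any number of other actors, its infimum is $2^{-\Theta(d+\sqrt{dm})}$. We determine the exponent asymptotically as $d\to\infty$, uniformly in $m$. It is $(1+o(1))\sqrt{2dm}$ if also $m/d\to\infty$. For an odd number $n\geq3$ of actors and unrestricted indegrees, the least leadership is exactly $(n+1)2^{-(n+1)/2}$, and one mediator suffices to attain it. Without mediators it is asymptotic to $(\log_2n)/\sqrt{2\pi n}$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

According to the two-step flow theory of communication, many people take their views from a smaller group of {\em opinion leaders}~\cite{KL55}. Van den Brink, Rusinowska and Steffen~\cite{BRS11,BRS13} studied this idea in a voting model, the {\em opinion leader-follower systems} (OLF systems). Every actor starts with a binary decision, a follower gives way when its leaders unanimously disagree with it, and the majority of the resulting decisions prevails. The {\em satisfaction} of an actor counts the initial profiles for which the society ends up choosing what that actor wanted at the start.

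Riquelme~\cite{Riq14} extended the model to layered digraphs, the {\em OLFM systems}, by adding {\em mediators}, who both receive and transmit influence. The works~\cite{BRS11,BRS13,Riq14} deal with properties and axioms for satisfaction, in particular with the effect of adding one edge. Later, Molinero, Riquelme and Serna~\cite{MRS16} proved that satisfaction is \#P-hard to compute in several related models, and found tractable families with mediators.

An OLFM system gives its first layer a strong formal guarantee: if that layer is unanimous, everybody follows it. But a mediator whose predecessors disagree passes on an opinion of its own. This raises the question of how much the guarantee is worth, and of how many mediators it takes to make it almost worthless. To our knowledge this question has not been considered before.

We measure the position of the first layer by its {\em leadership}, the normalized excess of its total satisfaction over the chance level. A dictatorship has leadership $1$. We prove that no system with indegrees at most two falls below this value. From indegree three on the situation is very different. Let $\Lambda(m,d)$ be the infimum of the leadership over all systems with at most $m$ mediators and indegrees at most $d\geq3$. Let $W$ be the largest integer such that the positive terms of $W-d,W-2d,W-3d,\ldots$ add up to at most $m$. Our main result is
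\[
2^{1-W}\leq\Lambda(m,d)\leq4W^2\,2^{-\gamma_dW},
\]
where $\gamma_d$ is explicit, positive for every $d\geq3$, and tends to $1$ as $d\to\infty$. Since $W=\sqrt{2dm}+O(d)$, for fixed $d\geq3$ it takes $\Theta(\log^2(1/\varepsilon))$ mediators to push the leadership below a small $\varepsilon$. The upper bound comes from hierarchies whose layers shrink in arithmetic progression. We also study the least leadership when the total number of actors is prescribed.

The closest mathematical work concerns the loss of information in noisy circuits~\cite{ES99} and in random layered digraphs~\cite{MMP20}. Our upper bound borrows from Makur, Mossel and Polyanskiy~\cite{MMP20} the random choice of predecessors and the contraction of a monotone coupling. The difference is that in an OLFM system unanimity switches the noise off, so that a narrow layer helps the sources. The exponent $\sqrt{2dm}$ comes from balancing this effect against depth, and our lower bound shows that, for large $d$, no digraph achieves an asymptotically better balance.

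Section~\ref{sec:model} recalls the model and defines leadership. Section~\ref{sec:two} treats indegree two, and Section~\ref{sec:general} proves the main result. Section~\ref{sec:size} deals with societies of a given size, including OLF systems. We close with some open problems.

\section{OLFM systems and leadership}
\label{sec:model}

We write the two alternatives as $1$ and $-1$. Logarithms are in base $2$, and $a_+=\max\{a,0\}$. The set of predecessors of an actor $v$ is $P(v)$, and $|P(v)|$ is its {\em indegree}. For a nonempty family $c_A=(c_v)_{v\in A}$ of signs, let $u(c_A)$ be their common value if they all agree, and $0$ otherwise. The function $u$ is odd and nondecreasing.

\begin{definition}[\cite{Riq14}]
A {\em layered digraph} has its vertex set $V$ partitioned into nonempty layers $\cL_1,\ldots,\cL_k$. Every edge goes from some $\cL_t$ to $\cL_{t+1}$, and $\cL_1$ is the set of vertices without predecessors. An {\em OLFM system} $\cS$ is a layered digraph with an odd number $n$ of vertices, called actors. An actor of $\cL_1$ is an {\em opinion leader} if it has successors, and an {\em independent actor} otherwise. Any other actor is a {\em mediator} if it has successors, and a {\em follower} otherwise. An {\em OLF system} is an OLFM system without mediators.
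\end{definition}

We put $\cL_t=\emptyset$ for $t>k$.

\begin{definition}[\cite{Riq14}]
Given initial decisions $x\in\{-1,1\}^V$, the {\em final decisions} are computed layer by layer. For $v\in\cL_1$ we set $c_v=x_v$, and for the other actors
\[
c_v=\begin{cases}
u(c_{P(v)})&\text{if }u(c_{P(v)})\neq0,\\
x_v&\text{otherwise.}
\end{cases}
\]
The {\em collective decision} is $C(x)=\sign\sum_{v\in V}c_v$. The {\em satisfaction} of an actor $i$ is $\SAT(i)=|\{x\mid C(x)=x_i\}|$.
\end{definition}

By induction on the layers, each $c_v$ is an odd nondecreasing function of $x$, and hence so is $C$. From now on $x$ is uniformly distributed. Satisfaction is the Rae index of $C$, so it is related to the Banzhaf value by $\SAT(i)=2^{n-1}+\BZ(i)$~\cite{DS79,Riq14}. Call $i$ {\em pivotal} if reversing $x_i$ reverses $C$. Then
\[
\frac{\SAT(i)-2^{n-1}}{2^{n-1}}=\Ex[x_iC]=\Pr(i\text{ is pivotal}).
\]

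\begin{definition}
The {\em leadership} of an OLFM system $\cS$ is
\[
\Lead(\cS)=\sum_{i\in\cL_1}\frac{\SAT(i)-2^{n-1}}{2^{n-1}}=\sum_{i\in\cL_1}\Ex[x_iC].
\]
\end{definition}

The independent actors are included because otherwise the sum could be made small just by adding many of them. Our upper bounds hold a fortiori for the opinion leaders alone.

\begin{example}\label{ex:small}
In the seven-actor example of~\cite{Riq14} all indegrees are at most two, and the first layer has satisfactions $104$, $88$ and $72$. The leadership is $(40+24+8)/64=9/8$.

Now let three opinion leaders point to a mediator, who points to one follower. Each leader has satisfaction $20$, the mediator has $28$ and the follower has $16$. The leadership is $3/4$.
\end{example}

We use four standard facts. For $f:\{-1,1\}^\ell\to\{-1,1\}$, let $\Inf(f)$ be the expected number of pivotal coordinates under the uniform distribution.
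\begin{itemize}
\item {\bf Poincar\'e inequality}~\cite[Chapter~2]{OD14}: $\Inf(f)\geq\Var f$.
\item {\bf Edge-isoperimetric inequality}~\cite[Chapter~2]{OD14}: $\Inf(f)\geq2p\log(1/p)$, where $p$ is the smaller of $\Pr(f=1)$ and $\Pr(f=-1)$.
\item {\bf Harris inequality}~\cite{Har60}: if events $A_1,\ldots,A_s$ of the cube are all increasing or all decreasing, then $\Pr(\bigcap_jA_j)\geq\prod_j\Pr(A_j)$.
\item {\bf Chernoff bound}~\cite{Hoe63}: for $0<p<\alpha<1$ we have $\Pr(\Bin(w,p)\geq\alpha w)\leq2^{-w\KL(\alpha,p)}$, where $\KL(\alpha,p)=\alpha\log\frac\alpha p+(1-\alpha)\log\frac{1-\alpha}{1-p}$.
\end{itemize}
Fixing the initial decisions outside $\cL_1$ turns $C$ into a function $f$ of the first layer. Averaging over the fixed decisions gives
\begin{equation}\label{eq:inf}
\Lead(\cS)=\Ex[\Inf(f)].
\end{equation}

\section{Systems of indegree at most two}
\label{sec:two}

With two predecessors, giving way to unanimity has the same distribution as copying one of them at random. We can therefore trace opinions back to their sources, as in the duality for the voter model~\cite{HL75}.

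\begin{theorem}\label{the:two}
Every OLFM system $\cS$ with indegrees at most two has $\Lead(\cS)\geq1$. Equality holds when one actor is the only predecessor of all the others.
\end{theorem}

\begin{proof}
Let each $v\notin\cL_1$ choose a uniformly random predecessor $\phi(v)$, independently of everything else. Put $\tilde c_v=x_v$ on $\cL_1$, and $\tilde c_v=\tilde c_{\phi(v)}$ elsewhere. In both $c$ and $\tilde c$, the decisions in a layer are independent given the earlier layers. Each of them equals the common value of the predecessors if these agree, and is a fair sign otherwise. Thus $c$ and $\tilde c$ have the same distribution. Since $x_i=c_i=\tilde c_i$ on $\cL_1$, we may compute the leadership from $\tilde c$.

For fixed $\phi$ we have $\sum_v\tilde c_v=\sum_{i\in\cL_1}a_ix_i$, for some positive integers $a_i$ with odd sum $n$. The sign $f$ of this sum is odd and nondecreasing. Hence $\sum_i\Ex[x_if]=\Inf(f)\geq\Var f=1$, and it remains to average over $\phi$. If one actor $i$ is the only predecessor of all the others, then $C=x_i$ and the leadership is $1$. \qed
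\end{proof}

\section{General case: systems of bounded indegree}
\label{sec:general}

Example~\ref{ex:small} shows that Theorem~\ref{the:two} fails for indegree three. In this section we find out how far the leadership can fall.

\subsection{A lower bound from each layer}

Let $m_t$ be the number of actors of $\cL_t$ that have a successor. For $t\geq2$ this is the number of mediators in $\cL_t$. Define
\[
R_t=\Ex\big[\Var\big(C\mid x_v,\ v\in\cL_{t+1}\cup\cL_{t+2}\cup\cdots\big)\big].
\]
This is the variance of the outcome that remains when only the first $t$ layers are left random. We have $R_t=1$ for $t\geq k$. By~(\ref{eq:inf}) and the Poincar\'e inequality,
\begin{equation}\label{eq:R1}
\Lead(\cS)\geq R_1.
\end{equation}

The first lemma limits the effect of one layer, however many actors it contains. The reason is that each of its initial decisions is overruled with probability at least $2^{1-d}$. The argument is in the spirit of the revealment inequality of Schramm and Steif~\cite{SS10}.

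\begin{lemma}\label{lem:depth}
If all indegrees are at most $d\geq1$, then $R_{t-1}\geq2^{1-d}R_t$ for every $t\geq2$.
\end{lemma}

\begin{proof}
Fix the initial decisions of the layers after $\cL_t$. Then $C$ is a function $f(y,z)$ of the initial decisions $y$ of the layers before $\cL_t$ and the initial decisions $z$ of $\cL_t$. Expand it as
\[
f(y,z)=\sum_{A\subseteq\cL_t}f_A(y)\prod_{j\in A}z_j.
\]
The products are orthonormal, so
\begin{equation}\label{eq:parseval}
\Ex_z\Var_yf=\Var f_\emptyset+\sum_{A\neq\emptyset}\Var f_A,
\qquad
\Var_{y,z}f=\Var f_\emptyset+\sum_{A\neq\emptyset}\Ex[f_A^2].
\end{equation}

Let $A\neq\emptyset$ and choose $j\in A$. Let $B$ be the event that the final decisions of the predecessors of $j$ agree. It depends only on $y$. Each event $\{c_v=1\}$ is increasing and has probability $1/2$. The Harris inequality, applied to both signs, therefore gives $\Pr(B)\geq2^{1-d}$.

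For $y\in B$ the function $f(y,\cdot)$ does not depend on $z_j$, so $f_A(y)=0$. By the Cauchy--Schwarz inequality,
\[
(\Ex f_A)^2\leq(1-\Pr(B))\,\Ex[f_A^2],
\]
and thus $\Var f_A\geq2^{1-d}\Ex[f_A^2]$. Now~(\ref{eq:parseval}) yields $\Ex_z\Var_yf\geq2^{1-d}\Var_{y,z}f$. Averaging over the fixed decisions proves the lemma. \qed
\end{proof}

The second lemma says that a layer with few mediators limits the effect of all the later layers together.

\begin{lemma}\label{lem:width}
For every $t\geq1$ we have $R_t\geq2^{-m_t}$.
\end{lemma}

\begin{proof}
We may assume $t<k$. Fix the initial decisions of the layers after $\cL_t$. Consider the $m_t$ events $\{c_v=1\}$, for the actors $v\in\cL_t$ with a successor, and the event that the final decisions in $\cL_1\cup\cdots\cup\cL_t$ have a nonnegative sum. These events depend only on the first $t$ layers. They are increasing, and by oddness each has probability at least $1/2$. So they hold simultaneously with probability at least $2^{-m_t-1}$.

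When they do, all actors of $\cL_{t+1}$ decide $1$, and then so do all actors of the later layers. As $\cL_{t+1}\neq\emptyset$, we get $C=1$. The same argument with the signs reversed applies to $C=-1$. Hence the conditional probability $p$ of $C=1$ satisfies $\min\{p,1-p\}\geq2^{-m_t-1}$. The conditional variance is $4p(1-p)\geq2\min\{p,1-p\}\geq2^{-m_t}$. \qed
\end{proof}

\begin{theorem}\label{the:layer}
Let $\cS$ be an OLFM system with indegrees at most $d\geq1$. For every $t\geq1$,
\[
\Lead(\cS)\geq2^{-(d-1)(t-1)-m_t}.
\]
\end{theorem}

\begin{proof}
Start from~(\ref{eq:R1}), apply Lemma~\ref{lem:depth} $t-1$ times, and then apply Lemma~\ref{lem:width}. \qed
\end{proof}

\subsection{Funnels}

To construct systems with small leadership, we first remove the effect of the votes that the leaders and mediators cast themselves. Let $H$ be a layered digraph, of even or odd order, with last layer $\cL_r$. Put
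\[
U=u(c_{\cL_r}),\qquad\lambda(H)=\sum_{i\in\cL_1}\Ex[x_iU].
\]

\begin{lemma}\label{lem:close}
Let $H$ have $n_0$ actors.
\begin{enumerate}
\item[(a)] Add $N$ followers, each with predecessor set $\cL_r$, where $n_0+N$ is odd. As $N\to\infty$, the leadership of the resulting system tends to $\lambda(H)$.
\item[(b)] Let $n\geq2n_0+1$ be odd. Add an actor $s$ with predecessor set $\cL_r$, and $n-n_0-1$ followers whose only predecessor is $s$. The resulting system has leadership $\lambda(H)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on the initial decisions of $H$. In (a), if $U\neq0$ and $N>n_0$, then $C=U$. If $U=0$, then $C$ is the sign of a sum of $N$ independent fair signs and a constant of absolute value at most $n_0$. In both cases the conditional mean of $C$ tends to $U$. In (b) we have $C=c_s$, whose conditional mean is $U$. Multiply by $\sum_{i\in\cL_1}x_i$ and take expectations. \qed
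\end{proof}

For the rest of this section let $d\geq3$. If $d$ independent signs have mean $\mu$, then the mean of $u$ on them is
\[
\psi(\mu)=\Big(\frac{1+\mu}2\Big)^d-\Big(\frac{1-\mu}2\Big)^d.
\]
Its derivative $\psi'(\mu)=d2^{-d}\big((1+\mu)^{d-1}+(1-\mu)^{d-1}\big)$ increases with $|\mu|$, and $\psi'(0)=d2^{1-d}<1$.

\begin{example}\label{ex:tree}
For $k\geq2$, let $H$ have layers of sizes $d^{k-1},\ldots,d^2,d$, with disjoint predecessor sets of size $d$. If the first layer is given independent initial decisions of mean $\mu$, then $\Ex U$ is the $(k-1)$-th iterate of $\psi$ at $\mu$. Differentiating at $\mu=0$ gives $\lambda(H)=(d2^{1-d})^{k-1}$. By Lemma~\ref{lem:close}(a) and Theorem~\ref{the:layer} with $t=k$, the infimum of the leadership over systems with $k$ layers and indegrees at most $d$ lies between $(2^{1-d})^{k-1}$ and $(d2^{1-d})^{k-1}$.
\end{example}

For fixed $d$, these trees make the leadership only polynomially small in the number of mediators. Theorem~\ref{the:layer} suggests a much cheaper shape, in which all the layers give about the same bound.

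\begin{definition}
Let $W\geq1$ be an integer and $r=\lceil W/d\rceil$. A {\em $(W,d)$-funnel} is a layered digraph with $r$ layers, of sizes $w_t=W-(t-1)d$, in which every actor outside $\cL_1$ has exactly $d$ predecessors.
\end{definition}

Note that $w_t>d$ for $t<r$, and $1\leq w_r\leq d$. In particular, both constructions of Lemma~\ref{lem:close} keep the indegrees of a funnel at most $d$. We analyze funnels with the constants
\[
\alpha=d^{-1/d},\qquad p=\frac12+\frac1{2d},\qquad\rho=\psi'(1/d),\qquad\kappa=\KL(\alpha,p),\qquad
\gamma_d=\min\Big\{\kappa,\frac1d\log\frac1\rho\Big\}.
\]

\begin{lemma}\label{lem:constants}
For every $d\geq3$ we have $p<\alpha<1$ and $0<\gamma_d<1$. As $d\to\infty$, $\gamma_d=1-O((\log d)^2/d)$.
\end{lemma}

\begin{proof}
We have $1>\alpha\geq3^{-1/3}>2/3\geq p$, so $0<\kappa<\log(1/p)<1$. For $d=3$ we have $\rho=5/6$. For $d\geq4$,
\[
\rho=d2^{1-d}\sum_{j\text{ even}}\binom{d-1}jd^{-j}\leq d2^{1-d}\cosh1<1.
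\]
This also gives $\frac1d\log\frac1\rho\geq1-(2+\log d)/d$. Finally, $1-\alpha=O((\log d)/d)$, so the binary entropy of $\alpha$ is $O((\log d)^2/d)$. As $p\geq1/2$, the number $\kappa$ is at least $\log(1/p)=1-O(1/d)$ minus this entropy. \qed
\end{proof}

\begin{lemma}\label{lem:funnel}
For all $d\geq3$ and $W\geq1$ there is a $(W,d)$-funnel $H$ with $\lambda(H)\leq4W^22^{-\gamma_dW}$.
\end{lemma}

\begin{proof}
Let each actor of $\cL_t$, for $2\leq t\leq r$, independently choose a uniformly random $d$-subset of $\cL_{t-1}$ as its predecessor set. Probabilities now refer to both the digraph and the initial decisions. It suffices to prove, for each $i\in\cL_1$, that
\begin{equation}\label{eq:goal}
\Ex[x_iU]\leq4r\,2^{-\gamma_dW}.
\end{equation}
Indeed, $|\cL_1|=W$ and $r\leq W$, so the mean of $\lambda(H)$ then satisfies the required bound.

Run the process twice, with $x_i=1$ and with $x_i=-1$, using the same digraph and the same remaining initial decisions. We obtain final decisions $c^+\geq c^-$ and values $U^+\geq U^-$. Let $D_t$ be the number of $v\in\cL_t$ with $c_v^+\neq c_v^-$. Then $D_1=1$, and $D_t=0$ implies $D_{t+1}=0$.

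Call $\cL_t$ {\em lopsided} if at least $\alpha w_t$ of its actors have $c^+_v=1$, or at least $\alpha w_t$ of them have $c^-_v=-1$. Let $\tau$ be the index of the first lopsided layer, with $\tau=\infty$ if there is none. Suppose that $U^+\neq U^-$. Then $D_t\geq1$ for all $t\leq r$. Moreover $U^+=1$ or $U^-=-1$, so $\cL_r$ is lopsided and $\tau\leq r$. Therefore
\begin{equation}\label{eq:stop}
\Ex[x_iU]=\tfrac12\Ex[U^+-U^-]\leq\Pr(U^+\neq U^-)\leq\sum_{t=1}^r\Ex[D_t\one_{\tau=t}].
\end{equation}

First we show that the difference between the two runs contracts until a layer is lopsided:
\begin{equation}\label{eq:contract}
\Ex[D_t\one_{\tau\geq t}]\leq\rho^{t-1}\qquad(1\leq t\leq r).
\end{equation}
This is clear for $t=1$. Let $\cF_t$ be the $\sigma$-field generated by the edges and initial decisions within the first $t$ layers. For $t\geq2$ the event $\{\tau\geq t\}$ belongs to $\cF_{t-1}$. Given $\cF_{t-1}$, the pairs $(c^+_v,c^-_v)$, $v\in\cL_t$, are independent and identically distributed. The conditional mean $\mu_t^\pm$ of $c_v^\pm$ is the average of $u(c_A^\pm)$ over the $d$-subsets $A$ of $\cL_{t-1}$. The conditional probability of $c_v^+\neq c_v^-$ is $\delta_t=(\mu_t^+-\mu_t^-)/2$.

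If $\cL_{t-1}$ is not lopsided, a random $d$-subset $A$ of it has $u(c^+_A)=1$ with probability at most $\alpha^d=1/d$. The same holds for $u(c_A^-)=-1$. Hence
\begin{equation}\label{eq:window}
-1/d\leq\mu_t^-\leq\mu_t^+\leq1/d\qquad\text{on }\{\tau\geq t\}.
\end{equation}
For $2\leq t<r$, conditional independence gives $\Ex[\mu_{t+1}^\pm\mid\cF_{t-1}]=\psi(\mu_t^\pm)$. By~(\ref{eq:window}) and the mean value theorem,
\[
\Ex[\delta_{t+1}\one_{\tau\geq t+1}]\leq\Ex[\delta_{t+1}\one_{\tau\geq t}]
=\tfrac12\Ex\big[(\psi(\mu_t^+)-\psi(\mu_t^-))\one_{\tau\geq t}\big]
\leq\rho\,\Ex[\delta_t\one_{\tau\geq t}].
\]
To start the recursion, let $A$ be a $d$-subset of $\cL_1$. The difference $u(c_A^+)-u(c_A^-)$ is $1$ if $i\in A$ and the other $d-1$ members agree, and is $0$ otherwise. Thus $\Ex\delta_2=(d/W)2^{1-d}\leq\rho/W$. It follows that $\Ex[D_t\one_{\tau\geq t}]=w_t\Ex[\delta_t\one_{\tau\geq t}]\leq(w_t/W)\rho^{t-1}$, which proves~(\ref{eq:contract}).

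Secondly, we show that a layer is unlikely to be the first lopsided one, even when the two runs differ in it. Let $t\geq2$ and $v\in\cL_t$. Condition on $\cF_{t-1}$, on the event $\{\tau\geq t\}$, and also on $c_v^+\neq c_v^-$. The other $w_t-1$ pairs of the layer remain independent and keep their distribution. By~(\ref{eq:window}), each has $c^+=1$ with probability at most $p$, and $c^-=-1$ with probability at most $p$. So the conditional probability that $\cL_t$ is lopsided is at most
\[
2\Pr\big(1+\Bin(w_t-1,p)\geq\alpha w_t\big)\leq\frac2p\Pr\big(\Bin(w_t,p)\geq\alpha w_t\big)\leq4\cdot2^{-\kappa w_t}.
\]
The same bound holds for $t=1$ and $v=i$, since the other actors of $\cL_1$ carry independent fair signs. Summing over $v$ and using~(\ref{eq:contract}), we get
\[
\Ex[D_t\one_{\tau=t}]\leq4\rho^{t-1}2^{-\kappa w_t}\leq4\cdot2^{-\gamma_d((t-1)d+w_t)}=4\cdot2^{-\gamma_dW}.
\]
Together with~(\ref{eq:stop}), this proves~(\ref{eq:goal}). \qed
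\end{proof}

\subsection{The least leadership for a given number of mediators}

\begin{definition}
For integers $m\geq0$ and $d\geq3$, let $\Lambda(m,d)$ be the infimum of $\Lead(\cS)$ over all OLFM systems with at most $m$ mediators and indegrees at most $d$. Let $W(m,d)$ be the largest integer $W$ such that
\[
\sigma(W):=\sum_{t\geq1}(W-td)_+\leq m.
\]
\end{definition}

Observe that $\sigma(W)$ is the number of actors outside the first layer of a $(W,d)$-funnel. The function $s\mapsto(W-sd)_+$ is nonincreasing and convex. Comparing the sum with the integrals over $[1,\infty)$ and $[1/2,\infty)$, we get $(W-d)^2\leq2d\,\sigma(W)\leq(W-d/2)^2$ for $W\geq d$. Since $\sigma(d)=0$, and $\sigma(W)\leq m<\sigma(W+1)$ for $W=W(m,d)$, it follows that
\begin{equation}\label{eq:W}
\max\{d,\sqrt{2dm}\}\leq W(m,d)\leq d+\sqrt{2dm}.
\end{equation}

\begin{theorem}\label{the:main}
Let $d\geq3$, $m\geq0$ and $W=W(m,d)$. Then
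\[
2^{1-W}\leq\Lambda(m,d)\leq4W^22^{-\gamma_dW}.
\]
In particular:
\begin{enumerate}
\item[(a)] $\log(1/\Lambda(m,d))=\Theta(d+\sqrt{dm})$, with absolute constants.
\item[(b)] $\log(1/\Lambda(m,d))=\big(1-O((\log d)^2/d)\big)W$ as $d\to\infty$, uniformly in $m$. If also $m/d\to\infty$, then $\Lambda(m,d)=2^{-(1+o(1))\sqrt{2dm}}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\cS$ have at most $m$ mediators and indegrees at most $d$. Then
\[
\sum_{t\geq1}m_{t+1}\leq m<\sum_{t\geq1}(W+1-td)_+,
\]
so some $t\geq1$ satisfies $m_{t+1}\leq W-td$. Theorem~\ref{the:layer}, applied to $\cL_{t+1}$, gives $\Lead(\cS)\geq2^{t-W}\geq2^{1-W}$.

For the upper bound, apply Lemma~\ref{lem:close}(a) to the funnel of Lemma~\ref{lem:funnel}. The resulting systems have indegrees at most $d$. Their mediators lie in $\cL_2\cup\cdots\cup\cL_r$, so there are at most $\sigma(W)\leq m$ of them.

We have shown that $\gamma_dW-\log(4W^2)\leq\log(1/\Lambda(m,d))\leq W$. Since $W\geq d$, part (b) follows from Lemma~\ref{lem:constants} and~(\ref{eq:W}). That lemma also gives $\inf_{d\geq3}\gamma_d>0$, which proves (a) when $W$ exceeds an absolute constant. For smaller $W$ it is enough to note that $\Lambda(m,d)\leq\Lambda(0,3)\leq3/4$, by Example~\ref{ex:tree} with $k=2$. \qed
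\end{proof}

\section{Societies of a given size}
\label{sec:size}

We now prescribe the number of actors instead of the number of mediators. With unrestricted indegrees the problem has an exact answer.

\begin{theorem}\label{the:exact}
For odd $n\geq3$, the least leadership of an OLFM system with $n$ actors is $(n+1)2^{-(n+1)/2}$. It is attained by a system with at most one mediator.
\end{theorem}

\begin{proof}
Let $h=(n+1)/2$, so that the claimed value is $h2^{1-h}$. Fix the initial decisions outside $\cL_1$, and let $f$ be the resulting function of the first layer. Choose $\min\{h,|\cL_1|\}$ actors of $\cL_1$. If they all start with the same decision, then it prevails, because they are either a majority or the whole first layer. So the probability $q$ of the less likely value of $f$ lies in $[2^{-h},1/2]$. By the edge-isoperimetric inequality and concavity,
\[
\Inf(f)\geq2q\log(1/q)\geq\min\{h2^{1-h},1\}=h2^{1-h}.
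\]
The lower bound follows from~(\ref{eq:inf}).

Conversely, let $h$ opinion leaders point to an actor $s$, who points to the remaining $h-2$ actors. At least one leader always agrees with $c_s$. Hence $c_s$ receives at least $h$ votes, and $C=c_s$. Each leader $i$ then has $\Ex[x_iC]=\Ex[x_iu(x_{\cL_1})]=2^{1-h}$. \qed
\end{proof}

Without mediators, the leadership can only be polynomially small.

\begin{theorem}\label{the:olf}
As $n\to\infty$ through odd values, the least leadership of an OLF system with $n$ actors is $(1+o(1))(\log n)/\sqrt{2\pi n}$.
\end{theorem}

\begin{proof}
For the upper bound, let $\ell=\lceil\frac12\log n+\log\log n\rceil$ opinion leaders point to all the other actors. A leader can be pivotal only if the other leaders agree or the other $n-1$ initial decisions sum to zero. The probability of this is at most
\[
2^{2-\ell}+2^{1-n}\binom{n-1}{(n-1)/2}=(1+o(1))\sqrt{2/(\pi n)}.
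\]
Multiplying by $\ell$ gives the bound.

For the lower bound, take for each $n$ an OLF system of least leadership $\varepsilon$. We have just seen that $\varepsilon=O((\log n)/\sqrt n)$. Theorem~\ref{the:layer} with $t=1$ gives
\begin{equation}\label{eq:many}
|\cL_1|\geq\log(1/\varepsilon)\geq(\tfrac12-o(1))\log n.
\end{equation}
Let $y$ be the vector of initial decisions of $\cL_1$, and let $g(y)=\Ex[C\mid y]$. The function $g$ has mean zero. By convexity of the variance and~(\ref{eq:R1}), $\Ex[g^2]\leq R_1\leq\varepsilon$. Call $y$ {\em balanced} if $|g(y)|\leq\varepsilon^{1/4}$. Then $y$ is balanced with probability at least $1-\sqrt\varepsilon$.

Given $y$, the odd integer $T=\sum_vc_v$ is a constant $a$ plus a sum of $N\leq n$ independent fair signs, one for each follower whose leaders disagree. We claim that, uniformly over balanced $y$ and $b\in\{-1,1\}$,
\begin{equation}\label{eq:local}
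\Pr(T=b\mid y)\geq(1-o(1))\sqrt{2/(\pi n)}.
\end{equation}
It suffices to check this along sequences of balanced vectors for which $N$ is bounded or tends to infinity. As $|g(y)|<1$, the variable $T$ takes both signs. So it takes each of the values $1$ and $-1$ with probability at least $2^{-N}$, which settles the first case. In the second case, $g(y)\to0$ and the central limit theorem force $a=o(\sqrt N)$. The de Moivre--Laplace theorem then gives $\Pr(T=b\mid y)=(1+o(1))\sqrt{2/(\pi N)}$. This proves~(\ref{eq:local}).

An actor $i\in\cL_1$ is pivotal whenever $T=x_i$, because reversing $x_i$ moves $T$ by at least $2$ in the direction of $-x_i$. By~(\ref{eq:local}), each actor of $\cL_1$ is therefore pivotal with probability at least $(1-o(1))\sqrt{2/(\pi n)}$. Now use~(\ref{eq:many}). \qed
\end{proof}

Systems with mediators and a fixed indegree bound $d\geq3$ lie between these two cases.

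\begin{theorem}\label{the:size}
There is an absolute constant $\eta>0$ with the following property. For all sufficiently large odd $n$ and all $3\leq d\leq n$, the least leadership of an OLFM system with $n$ actors and indegrees at most $d$ lies between $2^{-\sqrt{2(d-1)n}}$ and $2^{-\eta\sqrt{dn}}$.
\end{theorem}

\begin{proof}
Suppose that such a system has leadership $2^{-L}$ with $L>0$. Theorem~\ref{the:layer} gives $|\cL_t|\geq L-(d-1)(t-1)$ for every $t\geq1$. Hence
\[
n\geq\sum_{s\geq0}(L-(d-1)s)_+\geq\frac{L^2}{2(d-1)},
\]
which is the lower bound.

For the upper bound, let $W=\lfloor\sqrt{d(n-1)}-d/2\rfloor$. Since $d\leq n$, we have $W\geq\sqrt{dn}/3$ for large $n$. By convexity, the number of actors of a $(W,d)$-funnel is
\[
\sum_{t\geq0}(W-td)_+\leq\frac{(W+d/2)^2}{2d}\leq\frac{n-1}2.
\]
Lemmas~\ref{lem:funnel} and~\ref{lem:close}(b) give a system with $n$ actors, indegrees at most $d$ and leadership at most $4W^22^{-\gamma_dW}$. The result follows because $\inf_{d\geq3}\gamma_d>0$. \qed
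\end{proof}

\section{Concluding remarks}

The first layer of an OLFM system keeps at least the excess satisfaction of a dictator as long as nobody listens to more than two actors. With three predecessors per actor, $m$ mediators can reduce that excess to $2^{-\Theta(\sqrt m)}$, and no further.

The proof of Theorem~\ref{the:layer} uses only three properties of the rule that computes $c_v$ from $x_v$ and $c_{P(v)}$: it is odd, it is nondecreasing, and unanimous predecessors prevail. Hence that theorem, and the lower bounds of Theorems~\ref{the:main} and~\ref{the:size}, also hold when actors give way to a qualified majority of their predecessors, as in~\cite{BRS11,Riq14}.

Several constants remain undetermined. For fixed $d$, Theorem~\ref{the:main} gives the order of the exponent, but not its leading constant. When all actors are counted, with $d\to\infty$ and $d=o(n)$, the proof of Theorem~\ref{the:size} places the exponent between $(1-o(1))\sqrt{dn}$ and $\sqrt{2dn}$. We also do not know whether the trees of Example~\ref{ex:tree} are optimal for a given number of layers. If they are, the bound $\Lead(\cS)\geq(d2^{1-d})^{k-1}$ would extend Theorem~\ref{the:two} to every $d\geq2$.

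Finally, Riquelme~\cite{Riq14} suggested allowing edges between nonconsecutive layers. Such edges can bypass a narrow layer, so the proof of Lemma~\ref{lem:width} no longer applies. It would be interesting to know whether the square root in the exponent survives in that model.

\begin{thebibliography}{99}

\bibitem{BRS11}
R.~van den Brink, A.~Rusinowska, and F.~Steffen.
Measuring power and satisfaction in societies with opinion leaders: dictator and opinion leader properties.
{\em Homo Oeconomicus}, 28:161--185, 2011.

\bibitem{BRS13}
R.~van den Brink, A.~Rusinowska, and F.~Steffen.
Measuring power and satisfaction in societies with opinion leaders: an axiomatization.
{\em Social Choice and Welfare}, 41(3):671--683, 2013.

\bibitem{DS79}
P.~Dubey and L.~S. Shapley.
Mathematical properties of the Banzhaf power index.
{\em Mathematics of Operations Research}, 4(2):99--131, 1979.

\bibitem{ES99}
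W.~S. Evans and L.~J. Schulman.
Signal propagation and noisy circuits.
{\em IEEE Transactions on Information Theory}, 45(7):2367--2373, 1999.

\bibitem{Har60}
T.~E. Harris.
A lower bound for the critical probability in a certain percolation process.
{\em Proceedings of the Cambridge Philosophical Society}, 56:13--20, 1960.

\bibitem{Hoe63}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
{\em Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem{HL75}
R.~A. Holley and T.~M. Liggett.
Ergodic theorems for weakly interacting infinite systems and the voter model.
{\em Annals of Probability}, 3(4):643--663, 1975.

\bibitem{KL55}
E.~Katz and P.~F. Lazarsfeld.
{\em Personal Influence}.
Free Press, 1955.

\bibitem{MMP20}
A.~Makur, E.~Mossel, and Y.~Polyanskiy.
Broadcasting on random directed acyclic graphs.
{\em IEEE Transactions on Information Theory}, 66(2):780--812, 2020. arXiv:1811.03946.

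\bibitem{MRS16}
X.~Molinero, F.~Riquelme, and M.~Serna.
Measuring satisfaction in societies with opinion leaders and mediators.
arXiv:1605.04399, 2016.

\bibitem{OD14}
R.~O'Donnell.
{\em Analysis of Boolean Functions}.
Cambridge University Press, 2014.

\bibitem{Riq14}
F.~Riquelme.
Satisfaction in societies with opinion leaders and mediators: properties and an axiomatization.
arXiv:1405.3460, 2014.

\bibitem{SS10}
O.~Schramm and J.~E. Steif.
Quantitative noise sensitivity and exceptional times for percolation.
{\em Annals of Mathematics}, 171(2):619--672, 2010.

\end{thebibliography}

\end{document}
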